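# A Short Proof of the Enlarged Subdifferential Inclusion Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $f$ and $g$ be lower semicontinuous functions on a Banach space, both proper on an open convex set $X$, with $g$ subdifferentially and directionally stable on $X$. Thibault and Zagrodny proved that if the subdifferential of $f$ lies in the $\gamma$-enlargement of that of $g$ throughout $X$, then the two functions have the same effective domain in $X$ and their difference is $\gamma$-Lipschitz there. We give a short proof, for arbitrary presubdifferentials, directly from Ekeland's variational principle.

## 1 Introduction

By a classical theorem of Rockafellar [8], two proper lower semicontinuous convex functions $f$ and $g$ on a Banach space $E$ differ by a constant as soon as

$$\partial f(x)\subset\partial g(x)\quad\text{for all }x\in E. \tag{1.1}$$

Poliquin [7] obtained a counterpart for primal lower nice functions in finite dimensions. Thibault and Zagrodny [9] then considered, on an open convex set $X$, the weaker relation

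$$\partial f(x)\subset\partial g(x)+\gamma\mathbb B^\star\quad\text{for all }x\in X, \tag{1.2}$$

where $\mathbb B^\star$ is the closed dual unit ball. With convexity assumed for $g$ alone, they deduced that $f-g$ is $\gamma$-Lipschitz on $X\cap\operatorname{dom}g$. In [10, Theorem 4.1] they replaced convexity by *subdifferential and directional stability* and allowed different presubdifferentials on the two sides of (1.2). Their proof applies Zagrodny's mean value theorem [12] to a sequence of modifications of $f$. This gives an estimate over a short step, which is then carried along a segment by a continuation argument.

Further classes of functions were treated in [11] and [6] by means of measure and integration theory. Lassonde [5, 6] also found another proof of the case $\gamma=0$, for a single subdifferential lying between the convex and the Clarke ones. It passes through Dini derivatives and a duality formula between subderivatives and subdifferentials [4], which rests in turn on an estimate of Jules and Lassonde [3, Theorem 2.1].

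Our aim is to prove the whole of [10, Theorem 4.1] without the mean value theorem, the continuation argument or the duality formula. If the Lipschitz estimate fails, minimization along a segment produces a point where the first order optimality condition contradicts the stability of $g$. Section 2 contains the definitions, Section 3 the optimality condition, and Section 4 the theorem.

The ingredients have known sources. Lemma 3.1 is a variant of the Jules–Lassonde estimate, and we follow [3] in applying Ekeland's principle with a distance penalty, a device familiar from proofs of the mean value theorem. Minimization along a segment is used in [3, Lemma 3.1] and, for a difference of functions, in [5, Proposition 2]. The use of a secant slope of $g$, the final passage to the limit and the converse follow [10]. The saving comes from testing subgradients at $x$ only against the vector $w-x$, where $w$ is the end of the segment. This quantity is bounded below by one convexity inequality and bounded above by the very definition of stability, so no intermediate theory is needed.

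## 2 Preliminaries

Let $E$ be a real Banach space with dual $E^\star$. Functions take values in $\mathbb R\cup\{+\infty\}$, and $\operatorname{dom}f$ is the set where $f$ is finite. We write $x_n\to_f x$ when $x_n\to x$ and $f(x_n)\to f(x)$.

As in [10], a *presubdifferential* $\partial$ assigns a set $\partial f(x)\subset E^\star$ to each function $f$ and point $x$, subject to these rules:

1. $\partial f(x)$ is empty outside $\operatorname{dom}f$;
2. $\partial f(x)$ depends only on the values of $f$ near $x$;
3. for convex $f$, it is the subdifferential of convex analysis;
4. $0\in\partial f(x)$ at every local minimizer $x\in\operatorname{dom}f$;
5. if, near $x$, $f$ is lower semicontinuous and $\psi$ is convex and continuous, then each element of $\partial(f+\psi)(x)$ is the sum of an element of $\partial\psi(x)$ and the weak-star limit of a sequence $x_k^\star\in\partial f(x_k)$ with $x_k\to_f x$.

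The set where $\partial f$ is nonempty is denoted by $\operatorname{dom}\partial f$. We put $g'(y;h)=\lim_{t\downarrow0}t^{-1}[g(y+th)-g(y)]$ when the limit exists.

***Definition 2.1*** ([10]) Let $X\subset E$ be open and convex, and let $g$ be lower semicontinuous on $X$ with $X\cap\operatorname{dom}g\ne\varnothing$. Then $g$ is *$\partial$-subdifferentially and directionally stable* ($\partial$-sds) on $X$ if, for all distinct $v\in X\cap\operatorname{dom}\partial g$ and $u\in X\cap\operatorname{dom}g$:

(i) the restriction of $g$ to $[v,u]$ is finite and continuous;

(ii) $g'(y;u-v)$ exists in $[-\infty,+\infty[$ for every $y\in[v,u[$;

(iii) given $y\in[v,u[$ and $\varepsilon>0$, every $w\in\,]y,u[$ close enough to $y$ satisfies

$$\liminf_{n\to\infty}\langle z_n^\star,w-x_n\rangle\le g'(y;w-z)+\varepsilon\|w-z\| \tag{2.1}$$

whenever $x_n\to z\in[y,w[$ and $z_n^\star\in\partial g(x_n)$.

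We use Ekeland's principle [2] in the following form.

***Theorem 2.1*** *Let $G$ be lower semicontinuous on a closed set $V\subset E$, let $\varepsilon>0$, and let $z\in V\cap\operatorname{dom}G$ satisfy $G(z)\le\inf_VG+\varepsilon^2$. Then some $a\in V$ with $\|a-z\|\le\varepsilon$ and $G(a)\le G(z)$ minimizes $G+\varepsilon\|\cdot-a\|$ over $V$.*

The Clarke subdifferential occurs only in the converse part of the theorem. For $f$ lower semicontinuous and finite at $x$, the set $\partial^Cf(x)$ consists of the $x^\star\in E^\star$ majorized by the function

$$f^\uparrow(x;h)=\lim_{\eta\downarrow0}\ \limsup_{y\to_fx,\ t\downarrow0}\ \inf_{\|h'-h\|\le\eta}t^{-1}[f(y+th')-f(y)], \tag{2.2}$$

which is convex in $h$ (see [1, Section 2.9]).

## 3 Optimality on a Segment

The next lemma is an approximate Fermat rule. Its degenerate case $w=z$, $p=0$ also supplies the density of $\operatorname{dom}\partial f$ that we shall need.

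***Lemma 3.1*** *Let $\partial$ be a presubdifferential, $f$ a lower semicontinuous function on $E$, $z\in\operatorname{dom}f$, $w\in E$ and $p\in E^\star$. If $z$ minimizes $f-p$ over $[z,w]$, then there are $x_n\to_fz$ and $x_n^\star\in\partial f(x_n)$ with*

$$\liminf_{n\to\infty}\langle x_n^\star,w-x_n\rangle\ge\langle p,w-z\rangle .$$

**Proof** Put $F(x)=f(x)-f(z)-\langle p,x-z\rangle$ and let $d$ be the distance to $[z,w]$. Fix $n\ge1$ and set $\varepsilon=1/n$. The open set $\{F>-\varepsilon^2\}$ contains the compact set $[z,w]$, so it contains $V=\{d\le\delta\}$ for some $\delta>0$. Theorem 2.1, applied to $G=F+\varepsilon^2d/\delta$, gives a point $a\in V$ with $\|a-z\|\le\varepsilon$ and $G(a)\le0$ that minimizes $f+\psi$ over $V$, where

$$\psi=\varepsilon^2d/\delta+\varepsilon\|\cdot-a\|-p$$

is convex and continuous. From $G(a)\le0$ and $F(a)>-\varepsilon^2$ we get $|F(a)|<\varepsilon^2$ and $d(a)<\delta$. In particular, $a$ is interior to $V$.

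By rules 4 and 5, there are $a_k\to_fa$ and $a_k^\star\in\partial f(a_k)$ converging weak-star to some $a^\star\in-\partial\psi(a)$. The sequence $(a_k^\star)$ is bounded by the uniform boundedness principle. Hence rule 3 and $d(w)=0$ give

$$\lim_{k\to\infty}\langle a_k^\star,w-a_k\rangle=\langle a^\star,w-a\rangle\ge\psi(a)-\psi(w)\ge\langle p,w-a\rangle-\varepsilon\|w-a\|.$$

For $k$ large, the pair $(x_n,x_n^\star):=(a_k,a_k^\star)$ therefore satisfies

$$\|x_n-z\|<2\varepsilon,\qquad|F(x_n)|<\varepsilon^2,\qquad\langle x_n^\star-p,w-x_n\rangle>-\varepsilon\|w-x_n\|-\varepsilon .$$

Since $\varepsilon=1/n$, these pairs form the required sequence. ∎

## 4 The $\gamma$-Inclusion Theorem

We can now prove the theorem of Thibault and Zagrodny. One observation will be used twice: if $\varphi$ is lower semicontinuous on a segment $[a,b]$ with $a\neq b$, finite at $a$, and $\varphi(a)\le\varphi(b)$, then its minimum over $[a,b]$ is finite and is attained in $[a,b[$.

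***Theorem 4.1*** *Let $X\subset E$ be open and convex, let $\partial_1,\partial_2$ be presubdifferentials, and let $\gamma\ge0$. Let $f,g\colon E\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with $X\cap\operatorname{dom}f\ne\varnothing$ and $g$ $\partial_2$-sds on $X$.*

(a) *Suppose that*

$$\partial_1f(x)\subset\partial_2g(x)+\gamma\mathbb B^\star\quad\text{for all }x\in X. \tag{4.1}$$

*Then $X\cap\operatorname{dom}f=X\cap\operatorname{dom}g$ and, for all $u\in X$ and $v\in X\cap\operatorname{dom}g$,*

$$g(u)-g(v)-\gamma\|u-v\|\le f(u)-f(v)\le g(u)-g(v)+\gamma\|u-v\|. \tag{4.2}$$

(b) *Conversely, the conclusions of* (a) *imply* (4.1) *if $\partial_1f\subset\partial^Cf$ and $\partial^Cg\subset\partial_2g$ on $X$.*

**Proof** (a) Fix $u\in X\cap\operatorname{dom}g$. We claim that

$$f(u)+g(v)\le g(u)+f(v)+\gamma\|u-v\|\quad\text{for all }v\in X\cap\operatorname{dom}f. \tag{4.3}$$

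First let $v\in X\cap\operatorname{dom}\partial_1f$, so that $v\in\operatorname{dom}\partial_2g$ by (4.1). If the inequality fails, then $u\ne v$ and, for some $\varepsilon>0$, the function

$$\varphi=f-g-(\gamma+3\varepsilon)\|\cdot-v\|$$

on $[v,u]$ satisfies $\varphi(v)\le\varphi(u)$. It is lower semicontinuous by (i), so it has a minimizer $y\in[v,u[$, and $f(y)$ is finite.

Put $e=(u-v)/\|u-v\|$. By (ii) and (iii), we can fix $w\in\,]y,u[$ so close to $y$ that (2.1) applies and

$$g'(y;e)\le s+\varepsilon,\qquad\text{where }s:=\frac{g(w)-g(y)}{\|w-y\|}\in\mathbb R. \tag{4.4}$$

(This is automatic if $g'(y;e)=-\infty$.) Take $p\in E^\star$ with $\langle p,e\rangle=s+\gamma+3\varepsilon$. The inequality $\varphi(y)\le\varphi(w)$ then reads $(f-p)(y)\le(f-p)(w)$. So $f-p$ attains a finite minimum over $[y,w]$ at some $z\in[y,w[$, and Lemma 3.1 gives $x_n\to z$ and $x_n^\star\in\partial_1f(x_n)$ with

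$$\liminf_{n\to\infty}\langle x_n^\star,w-x_n\rangle\ge(s+\gamma+3\varepsilon)\|w-z\|.$$

For large $n$ we have $x_n\in X$, so $x_n^\star$ is within $\gamma$ of an element of $\partial_2g(x_n)$. By (2.1) and (4.4), the same lower limit is thus at most $(s+\gamma+2\varepsilon)\|w-z\|$. This is impossible because $z\ne w$.

Now let $v\in X\cap\operatorname{dom}f$. Lemma 3.1 with $z=w=v$ and $p=0$ gives points $v_n\in X\cap\operatorname{dom}\partial_1f$ with $v_n\to_fv$. The inequality in (4.3) holds at each $v_n$, hence at $v$ by the lower semicontinuity of $g$. This proves the claim.

The sets $X\cap\operatorname{dom}g$ and $X\cap\operatorname{dom}f$ are nonempty, and the right side of (4.3) is finite. So $f(u)$ and $g(v)$ are finite, and the two sets coincide. Exchanging $u$ and $v$ in (4.3) now yields (4.2) on this common set. For $u\in X$ outside it, all three members of (4.2) equal $+\infty$.

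(b) Let $x\in X$ and $x^\star\in\partial_1f(x)$. By (4.2), the convergences $y\to_fx$ and $y\to_gx$ are equivalent. Also, for $y$ near $x$ and $t$ small, the difference quotient of $f$ in (2.2) exceeds that of $g$ by at most $\gamma\|h'\|$. Hence

$$\langle x^\star,h\rangle\le f^\uparrow(x;h)\le g^\uparrow(x;h)+\gamma\|h\|\quad\text{for all }h\in E.$$

Since $g^\uparrow(x;0)\le0$, the convex function $g^\uparrow(x;\cdot)$ is proper and vanishes at $0$, and $x^\star$ is a subgradient of $g^\uparrow(x;\cdot)+\gamma\|\cdot\|$ at $0$. The second summand is continuous, so the sum rule of convex analysis gives

$$x^\star\in\partial^Cg(x)+\gamma\mathbb B^\star\subset\partial_2g(x)+\gamma\mathbb B^\star .\qquad∎$$

Three steps of the earlier proofs have disappeared. The choice of $y$ replaces the continuation argument of [10]. The value $f(w)$ is never required to be finite, so $f$ need not be modified at $w$ as it is there. Finally, no derivative of $f$ enters part (a), so the conversion between subgradients and Dini derivatives in [5], together with the preliminary proof that $g'(y;e)$ is finite, is not needed.
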